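# Asymptotically Sharp Conditions for Uniqueness in Candecomp/Parafac and Indscal with One Fixed Component Matrix

Claude

*Autonomous unpublished manuscript*

Stegeman, Ten Berge, and De Lathauwer (2006) gave conditions for almost sure uniqueness of an $R$-component Candecomp/Parafac decomposition in which $\mathbf A$ ($I\times R$) and $\mathbf B$ ($J\times R$) are random and $\mathbf C$ has full column rank. We let $\mathbf C$ be any fixed matrix and use only its k-rank $k_C$. For every $\varepsilon>0$ there is a $\gamma>0$ such that the decomposition is almost surely essentially unique if
$$R-k_C+1\le\gamma\min(I,J)^2\quad\text{and}\quad R\le(1-\varepsilon)\,IJ\,\min\Big\{1,\frac{k_C-1}{I+J}\Big\}.$$
The first inequality confines the result to large arrays. In the second, $1-\varepsilon$ cannot be replaced by a constant above 1, for either term of the minimum. Under the same first inequality, we prove uniqueness in Indscal for $R\le\frac12(1-\varepsilon)I\min\{I,k_C-1\}$.

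Key words: Candecomp, Parafac, Indscal, k-rank, uniqueness.

## 1. Introduction

The Candecomp/Parafac (CP) model of Carroll and Chang (1970) and Harshman (1970) approximates a real three-way array by a sum of $R$ arrays of rank 1. Its fitted part is

$$\underline{\mathbf X}=\sum_{r=1}^R\mathbf a_r\otimes\mathbf b_r\otimes\mathbf c_r,\tag{1}$$

where $\mathbf a_r,\mathbf b_r,\mathbf c_r$ are the columns of $\mathbf A$ ($I\times R$), $\mathbf B$ ($J\times R$), and $\mathbf C$ ($K\times R$). The solution is *essentially unique* if every $R$-component solution with the same fitted part consists of the same rank-1 terms. In Indscal, the constraint $\mathbf B=\mathbf A$ is imposed on the solution and on its competitors.

The k-rank $k_C$ is the largest $k$ such that any $k$ columns of $\mathbf C$ are linearly independent. Kruskal (1977) showed that $k_A+k_B+k_C\ge2R+2$ implies essential uniqueness. Far more components are possible when one matrix has full column rank. De Lathauwer (2006) and Stegeman et al. (2006), the latter using a criterion of Jiang and Sidiropoulos (2004), obtained uniqueness with probability 1 under the following assumptions:

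(A1) $(\mathbf A,\mathbf B)$ is drawn from a distribution with a density;

(A2) $\mathbf C$ has full column rank;

(A3) $R(R-1)/2\le I(I-1)J(J-1)/4$.

Condition (A3) allows about $IJ/\sqrt2$ components. It can be relaxed to $R\le(I-1)(J-1)$, which is optimal over the complex field (Strassen, 1983; Chiantini & Ottaviani, 2012; Domanov & De Lathauwer, 2015). The last paper also gives the Indscal bound $R\le I(I-1)/2$ for $I\ge4$. What remains to be improved is therefore (A2).

Earlier work without (A2) is of three kinds. Deterministic conditions, such as those of Kruskal (1977), Domanov and De Lathauwer (2013), and Lovitz and Petrov (2023), apply to a given $\mathbf C$. For a matrix $\mathbf C$ with $k_C$ rows, however, they all require $R-k_C<I+J$. Generic conditions, such as that of Bocci, Chiantini, and Ottaviani (2014), come close to the parameter count. They take $\mathbf C$ random too, and so say nothing about a prescribed $\mathbf C$. Finally, one may constrain the competitors, as Sørensen and De Lathauwer (2013) do for Vandermonde matrices.

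In this paper $\mathbf C$ is prescribed, and the third matrix of a competitor is unconstrained. We keep (A1) and assume:

(C2) $\mathbf C$ is fixed and $R-k_C+1\le\gamma\min(I,J)^2$;

(C3) $R\le(1-\varepsilon)\,IJ\,\min\{1,\ (k_C-1)/(I+J)\}$.

We prove almost sure uniqueness when $\gamma$ is small enough in terms of $\varepsilon$. For large $I$ and $J$ and $R\ge2$, the case $k_C=R$ contains the uniqueness result under (A1)–(A3). The admissible deficiency $R-k_C$ is now quadratic in $\min(I,J)$, and both constants in (C3) are optimal. For example, let $I=J=n$ and $R\approx n^{3/2}$, and let $\mathbf C$ have $k_C$ rows. The deterministic conditions need $k_C>R-2n$. We show that the threshold is $k_C=(2+o(1))\sqrt n$, for every such $\mathbf C$.

For Indscal we assume:

(D1) $\mathbf B=\mathbf A$, and $\mathbf A$ is drawn from a distribution with a density;

(D2) $\mathbf C$ is fixed and $R-k_C+1\le\gamma I^2$;

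(D3) $R\le\frac12(1-\varepsilon)\,I\,\min\{I,\ k_C-1\}$.

The proofs combine two existing tools. One is differentiation of an identity between two decompositions, an idea that goes back to Terracini (see Chiantini & Ottaviani, 2012). The other is Plünnecke's inequality from additive combinatorics, with the proof of Petridis (2012). Sumset estimates were carried over to products of subspaces by Lecouvey (2014) and Mirandola and Zémor (2015), among others. We prove the version that we need.

We use the following notation. Vector spaces are complex, $\langle\cdot\rangle$ is the linear span, and $V_1=\mathbb C^I$, $V_2=\mathbb C^J$, $V_3=\mathbb C^K$. Tensor factors are reordered where necessary. For subspaces $\mathcal X,\mathcal Y\subset\mathbb C^N$, let $\mathcal X\mathcal Y$ be the span of the element-wise products of their vectors. If $\mathcal X$ and $\mathcal Y$ are the row spaces of matrices with columns $\mathbf x_\omega$ and $\mathbf y_\omega$, then $\dim\mathcal X\mathcal Y=\dim\langle\mathbf x_\omega\otimes\mathbf y_\omega\rangle$. Orthogonality refers to the bilinear form $\sum x_\omega y_\omega$, and $\mathbf 1$ is the all-ones vector.

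The $i$th *leading space* of a subspace $Y\subset V^d$ consists of the $i$th components of those elements of $Y$ whose first $i-1$ components vanish. The dimensions of the leading spaces add up to $\dim Y$.

For a subfield $F\subset\mathbb C$, let $\operatorname{td}(\mathbf x/F)$ be the transcendence degree of the entries of $\mathbf x$ over $F$. If these entries are algebraically independent, then a matrix of polynomials in $\mathbf x$ over $F$ has rank at least its rank at any other value of $\mathbf x$. We call this *specialization*.

A subspace $E$ is *defined over* $F$ if its reduced echelon basis has entries in $F$. Adjoining $E$ to $F$ means adjoining these entries, and $\operatorname{td}(E/F)$ is their transcendence degree. If $E\subset E'$ and $E'$ is defined over $F$, then $\operatorname{td}(E/F)\le\dim E\cdot\dim E'$.

A *derivation over $F$* is an additive map $D:\mathbb C\to\mathbb C$ that satisfies the product rule and vanishes on $F$. Applied entry-wise, it maps every subspace defined over $F$ into itself. We take the following standard fact from Lang (2002, Chapter VIII, Section 5).

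**Lemma 1.** *As $D$ ranges over the derivations over $F$, the vectors $D\mathbf x$ form a subspace of dimension $\operatorname{td}(\mathbf x/F)$.*

## 2. Almost Sure Uniqueness in Candecomp/Parafac with Fixed C

We begin with the obstructions that account for the form of (C3). The second is the familiar nonuniqueness of partial realizations in systems theory (Tether, 1970).

**Lemma 2.** *Under (A1), the solution is almost surely not essentially unique in each of the following cases.*

*(i) $R>IJ$, or $R(I+J-1)>IJ\operatorname{rank}(\mathbf C)$.*

*(ii) $\mathbf c_r=(1,z_r,\dots,z_r^{k-1})^T$ with distinct real $z_r$, where $2\le k\le R$ and $\lceil R/I\rceil+\lceil R/J\rceil>k$.*

*Proof.* (i) We may assume that $\mathbf C$ has no zero column. If $R>IJ$, the matrices $\mathbf a_r\otimes\mathbf b_r$ are dependent, and one term of (1) can be absorbed into the others. In the second case, (1) maps the $R(I+J-1)$-dimensional manifold of $R$-tuples of rank-1 matrices into a space of lower dimension. Off a null set this map has locally constant rank, so its fibers there have positive dimension.

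(ii) The slices are $\mathbf A\mathbf Z^l\mathbf B^T$ for $0\le l<k$, where $\mathbf Z=\operatorname{diag}(z_r)$. Put $p=\lceil R/I\rceil-1$ and $q=\lceil R/J\rceil-1$, so that $p+q\ge k-1$. Stack the matrices $\mathbf A\mathbf Z^i$, $0\le i<p$. Any $pI$ columns of the result are almost surely independent: specialize the corresponding $\mathbf a_r$ to unit vectors, each used $p$ times. Since $pI<R$, there is a real $\mathbf u$ without zero entries such that $\mathbf A\mathbf Z^i\mathbf u=\mathbf 0$ for $i<p$. Likewise there is such a $\mathbf v$ with $\mathbf B\mathbf Z^j\mathbf v=\mathbf 0$ for $j<q$.

Replace $\mathbf Z$ by $\mathbf Z+\tau\mathbf u\mathbf v^T$. Each new term in a slice starts with $\mathbf A\mathbf Z^i\mathbf u$ and ends with $\mathbf v^T\mathbf Z^j\mathbf B^T$, where $i+j\le k-2$, and hence vanishes. For small real $\tau\neq0$, the new eigenvalues $z_r+\tau u_rv_r+O(\tau^2)$ are real, distinct, and different from the old ones. Diagonalizing gives a different solution. □

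For $I=J$ and odd $k$, part (ii) applies as soon as $R>(k-1)IJ/(I+J)$. Thus neither term in (C3) admits a constant above 1, and $k_C-1$ cannot be replaced by $k_C$. We now state the main result.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a $\gamma>0$ with the following property. If (A1), (C2), and (C3) hold, then the CP solution $(\mathbf A,\mathbf B,\mathbf C)$ is essentially unique with probability 1, even among complex solutions.*

The proof takes up the remainder of this section. We may assume $\varepsilon\le1/2$ and $I\ge J$. From now on, constants in $O(\cdot)$ depend on $\varepsilon$ only. Let $\eta>0$ be sufficiently small in terms of $\varepsilon$, and put $\gamma=\eta^4$. Then (C2) gives $J\ge\eta^{-2}$ and $R-k_C\le\eta^4J^2$.

It suffices to prove uniqueness after premultiplying one component matrix by a fixed matrix. Indeed, the other two matrices are then determined. The tensor products of their corresponding columns are independent, since otherwise a term of the reduced solution could be absorbed. Hence the remaining matrix is determined as well.

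For any $K$ with $2\le K\le k_C$, a general projection therefore lets us assume that $\mathbf C$ has $K$ rows and k-rank $K$. We distinguish two cases.

- If $R>\eta J^2$, take $K=k_C$, and delete rows of $\mathbf A$ until $I=\max\{J,\lceil R/((1-\varepsilon)J)\rceil\}$. Then
$$\eta IJ\le R\le(1-\varepsilon)IJ.\tag{2}$$
- If $R\le\eta J^2$, take the smallest $K$ that satisfies the first inequality below. Then $K\le k_C$ and
$$\frac RI+\frac RJ\le(1-\varepsilon)(K-1),\qquad R\le KJ,\qquad K=O(\eta J).\tag{3}$$

Let $F_0\subset\mathbb C$ be the algebraic closure of the field generated by the entries of $\mathbf C$. It is countable. With probability 1, the entries of $\mathbf A$ and $\mathbf B$ are therefore algebraically independent over $F_0$, and we assume this.

Fix a complex competitor. Index the original terms by $\Omega_0=\{1,\dots,R\}$ and the negatives of the competing terms by $\Omega_1=\{R+1,\dots,2R\}$. With $\Omega=\Omega_0\cup\Omega_1$,

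$$\sum_{\omega\in\Omega}\mathbf a_\omega\otimes\mathbf b_\omega\otimes\mathbf c_\omega=0.\tag{4}$$

The index $r$ always lies in $\Omega_0$. Write any zero term with $\mathbf a_\omega=\mathbf 0$, $\mathbf b_\omega=\mathbf 0$, and $\mathbf c_\omega\ne\mathbf 0$. After a rational change of basis in $V_3$, every $\mathbf c_\omega$ has a nonzero first entry. Divide $\mathbf c_\omega$ by this entry, and multiply $\mathbf a_\omega$ and $\mathbf b_\omega$ by its square root. This preserves algebraic independence over $F_0$.

Let $\mathcal A,\mathcal B,\mathcal C\subset\mathbb C^\Omega$ be the row spaces of the three matrices with $2R$ columns in (4). Then $\mathbf 1\in\mathcal C$, and (4) says that $\mathcal B\perp\mathcal A\mathcal C$.

The plan is as follows. Differentiating (4) yields a large subspace of $\mathbb C^\Omega$ that grows little when multiplied by another subspace. Lemmas 3 and 4 show that the two solutions must then largely coincide, or else have very special columns. For $R>\eta J^2$, this leads directly to uniqueness. For $R\le\eta J^2$, it shows that the competing $\mathbf c_\omega$ have few free parameters, and a second count gives the exact constant.

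**Lemma 3.** *Let $\mathcal X,\mathcal D\subset\mathbb C^N$ be subspaces with $\mathbf 1\in\mathcal D$. Let $\sigma=\dim\mathcal X\mathcal D-\dim\mathcal X$ and $0<\theta\le1$. There is a subspace $\mathcal G\subset\mathcal X$ such that, with $\sigma_1=\dim\mathcal G\mathcal D-\dim\mathcal G$:*

*(i) $\dim\mathcal Y\mathcal D-\dim\mathcal Y\ge\sigma_1+\theta\dim(\mathcal Y/\mathcal G)$ whenever $\mathcal G\subset\mathcal Y\subset\mathcal X$. In particular, $\sigma_1\le\sigma$ and $\dim(\mathcal X/\mathcal G)\le\sigma/\theta$.*

*(ii) $\dim\mathcal G\mathcal D^h-\dim\mathcal G\le\sigma_1\sum_{l=0}^{h-1}(1+\theta)^l$ for all $h\ge1$.*

*Proof.* Start with $\mathcal G_0=0$. Given $\mathcal G_i\ne\mathcal X$, choose $\mathcal G_i\subsetneq\mathcal G_{i+1}\subset\mathcal X$ to minimize
$$\lambda_i=\frac{\dim(\mathcal G_{i+1}\mathcal D/\mathcal G_i\mathcal D)}{\dim(\mathcal G_{i+1}/\mathcal G_i)}.$$
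Stop at $\mathcal G=\mathcal G_i$ when $\mathcal G_i=\mathcal X$ or the minimum exceeds $1+\theta$. This gives (i). We have $\lambda_0\ge1$, and minimality makes the $\lambda_i$ nondecreasing.

For (ii) we follow Petridis (2012). Fix $i$, put $d_h=\dim(\mathcal G_{i+1}\mathcal D^h/\mathcal G_i\mathcal D^h)$, and let $\mathbf z_1,\mathbf z_2,\dots$ be a basis of $\mathcal D^h$. Define
$$\mathcal Y_l=\Big\{\mathbf g\in\mathcal G_{i+1}:\ \mathbf z_l\mathbf g\in\mathcal G_i\mathcal D^h+\sum_{j<l}\mathbf z_j\mathcal G_{i+1}\Big\}\supset\mathcal G_i.$$
Then $d_h=\sum_l\dim(\mathcal G_{i+1}/\mathcal Y_l)$. Also $\mathbf z_l\mathcal Y_l\mathcal D\subset\mathcal G_i\mathcal D^{h+1}+\sum_{j<l}\mathbf z_j\mathcal G_{i+1}\mathcal D$. Hence
$$d_{h+1}\le\sum_l\dim(\mathcal G_{i+1}\mathcal D/\mathcal Y_l\mathcal D)\le\lambda_id_h,$$
where the last step uses $\dim(\mathcal Y_l\mathcal D/\mathcal G_i\mathcal D)\ge\lambda_i\dim(\mathcal Y_l/\mathcal G_i)$.

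With $g_i=\dim(\mathcal G_{i+1}/\mathcal G_i)$, summing over the steps taken gives $\dim\mathcal G\mathcal D^h-\dim\mathcal G\le\sum_i(\lambda_i^h-1)g_i$. Since $\sum_i(\lambda_i-1)g_i=\sigma_1$ and $1\le\lambda_i\le1+\theta$, (ii) follows. □

**Lemma 4.** *Let $\mathcal D$ be the row space of a matrix with nonzero columns $\mathbf d_\omega$, indexed by a disjoint union $\Omega'\cup\Omega''$. Suppose that $\mathcal X$ restricts injectively to each of $\Omega'$ and $\Omega''$, and that $\dim\mathcal X\mathcal D\le\dim\mathcal X+s$. Then there are disjoint $S,T\subset\Omega''$ such that:*

*(i) $|S|+|T|\ge\dim\mathcal X-s$;*

*(ii) each $\mathbf d_\omega$ with $\omega\in S$ is proportional to a column indexed by $\Omega'$;*

*(iii) the restriction of $\mathcal D^3$ to $T$ has dimension at most $15s$.*

*Proof.* Rescale the columns so that $\mathbf 1\in\mathcal D$, and take $\mathcal G$ from Lemma 3 with $\theta=1$. The support of $\mathcal G$ contains at least $\dim\mathcal G\ge\dim\mathcal X-s$ indices of $\Omega''$. Let $S$ consist of those that satisfy (ii), and $T$ of the others.

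Choose $\Omega^*\subset\Omega'$ such that $\mathcal G\to\mathbb C^{\Omega^*}$ is bijective. For $\omega\in T$, some vector of $\mathcal G$ is nonzero at $\omega$ and at exactly one $\omega^*\in\Omega^*$. Multiply it by a vector of $\mathcal D$ that vanishes at $\omega^*$ but not at $\omega$. A general combination of these products is a vector $\mathbf w\in\mathcal G\mathcal D$ that vanishes on $\Omega^*$ and nowhere on $T$. Now $\mathbf w\mathcal D^3$ lies in the subspace of $\mathcal G\mathcal D^4$ that vanishes on $\Omega^*$. This subspace has dimension $\dim\mathcal G\mathcal D^4-\dim\mathcal G\le15s$. □

### The case $R>\eta J^2$

Put $\mathbf x_\omega=\mathbf a_\omega\otimes\mathbf b_\omega$. Let $L$ and $L'$ be the spans of the $\mathbf x_\omega$ over $\Omega_0$ and $\Omega_1$. By (2) and specialization, $\dim L=R$.

For $P\subset V_1$ and $Q\subset V_2$ of dimensions $p$ and $q$, let
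$$\Gamma(P,Q)=P\otimes V_2+V_1\otimes Q.$$
This space has dimension $pJ+qI-pq$. Call $(P,Q)$ *small* if $p\le\varepsilon I/4$ and $q\le\varepsilon J/4$. Put $\kappa=1+4/\varepsilon$.

**Lemma 5.** *Every small pair satisfies $\dim(L\cap\Gamma(P,Q))\le\kappa(p+q)$.*

*Proof.* Use bars for images modulo $P$ and $Q$, and put $\bar I=I-p$ and $\bar J=J-q$. By (2), $\dim\bar L\le(1-\varepsilon/2)\bar I\bar J$. Let $h_r$ be the codimension of $\{\mathbf a\in V_1:\bar{\mathbf a}\otimes\bar{\mathbf b}_r\in\bar L\}$. Call $r$ exceptional if $h_r<\varepsilon\bar I/2$.

There are fewer than $J$ exceptional indices. Otherwise their $\bar{\mathbf b}_r$ would include a basis of $V_2/Q$, which gives $\dim\bar L>(1-\varepsilon/2)\bar I\bar J$. The exceptional $\mathbf a_r$ are thus independent, and so are the exceptional $\mathbf b_r$. Matrices in $\Gamma(P,Q)$ have rank at most $p+q$. Hence every linear relation among the exceptional $\bar{\mathbf x}_r$ has at most $p+q$ nonzero coefficients, and these relations form a space of dimension at most $p+q$.

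Choose a basis of $\bar L$ among the $\bar{\mathbf x}_r$, using as many exceptional indices as possible. The set $E$ of unused indices has $\dim(L\cap\Gamma(P,Q))$ elements, of which at most $p+q$ are exceptional. Adjoin $P$, $Q$, and the $\mathbf a_r$ with $r\notin E$ to $F_0(\mathbf B)$. Over this field $\bar L$ is defined, so each $\mathbf a_r$ with $r\in E$ satisfies $h_r$ independent linear equations. Therefore
$$RI=\operatorname{td}(\mathbf A/F_0(\mathbf B))\le pI+qJ+RI-\sum_{r\in E}h_r.$$
Nonexceptional indices have $h_r\ge\varepsilon I/4$, so $E$ contains at most $4(p+q)/\varepsilon$ of them. □

*Removing a concentrated part of $L'$.* Put $u=R-K\le\eta^4J^2$. The $K$ slices of the array are independent and lie in $L\cap L'$. Hence $f(P,Q)=\dim(L'\cap\Gamma(P,Q))$ is at most $u+\kappa(p+q)$ for small pairs.

Choose a small pair $(P_0,Q_0)$ that maximizes $f(P,Q)-\eta J(p+q)$. Put $m=\dim P_0+\dim Q_0$ and $\Gamma_0=\Gamma(P_0,Q_0)$. As $\eta J\ge2\kappa$, we have

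$$\eta Jm\le f(P_0,Q_0)\le u+\kappa m,\qquad m\le2\eta^3J.\tag{5}$$

For $P\supset P_0$ and $Q\supset Q_0$, now write $p=\dim(P/P_0)$ and $q=\dim(Q/Q_0)$. Let $g(P,Q)$ be the dimension of the image of $\Gamma(P,Q)$ modulo $\Gamma_0+L'$. If $p\le\varepsilon I/8$ and $q\le\varepsilon J/8$, then $(P,Q)$ is small, and maximality gives
$$g(P,Q)\ge pJ+qI-pq-2\eta J(p+q).$$
In this range the right-hand side increases by at least $J/2$ with each unit of $p$ or $q$. For larger $p$ or $q$, pass to subspaces of relative dimension $\lfloor\varepsilon I/8\rfloor$ or $\lfloor\varepsilon J/8\rfloor$. This retains at least a fraction $\varepsilon/16$ of $p-1$ and of $q-1$. Thus, for all $p,q\ge1$,

$$g(P,Q)\ge I+J-5\eta J+\frac{\varepsilon J}{32}(p+q-2).\tag{6}$$

*Differentiating.* On $(V_1\oplus V_2)^\Omega$ consider the linear map
$$\Psi\big((\mathbf v_\omega,\mathbf w_\omega)_\omega\big)=\sum_\omega(\mathbf v_\omega\otimes\mathbf b_\omega+\mathbf a_\omega\otimes\mathbf w_\omega)\otimes\mathbf c_\omega\mod(\Gamma_0+L')\otimes V_3.$$
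A derivation $D$ over $F_0$ has $D\mathbf c_r=\mathbf 0$. Applying it to (4) shows that $(D\mathbf a_\omega,D\mathbf b_\omega)_\omega\in\ker\Psi$. By Lemma 1, $\dim\ker\Psi\ge R(I+J)$, and so $\operatorname{rank}\Psi\le R(I+J)$.

Bars now denote images modulo $P_0$ and $Q_0$. Let $\mathcal A_0$ and $\mathcal B_0$ be the row spaces belonging to the $\bar{\mathbf a}_\omega$ and $\bar{\mathbf b}_\omega$. Use $\mathbf c_1,\dots,\mathbf c_K$ as a basis of $V_3$. Let $P_i/P_0$ and $Q_i/Q_0$ be the leading spaces of $\langle\bar{\mathbf a}_\omega\otimes\mathbf c_\omega\rangle$ and $\langle\bar{\mathbf b}_\omega\otimes\mathbf c_\omega\rangle$, with dimensions $p_i$ and $q_i$. They contain $\bar{\mathbf a}_i$ and $\bar{\mathbf b}_i$, so $p_i,q_i\ge1$ for all but at most $m$ indices.

The $i$th leading space of the image of $\Psi$ contains the image of $\Gamma(P_i,Q_i)$. By (6), summing over the indices with $p_i,q_i\ge1$,
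$$\frac{\varepsilon J}{32}\sum(p_i+q_i-2)\le(u+m)(I+J)+5\eta JR=O(\eta JR),$$
where we used (2) and (5). The other indices contribute at most $mI=O(\eta R)$ to $\sum(p_i+q_i)$. Consequently,

$$\dim\mathcal A_0\mathcal C+\dim\mathcal B_0\mathcal C\le2R+O(\eta R).\tag{7}$$

*Matching the terms.* Let $Z=\{\omega:\mathbf x_\omega\in\Gamma_0\}$. Since $\dim L'\ge R-u$, we have $|Z|\le m+f(P_0,Q_0)+u=O(\eta R)$. Let $\mathcal X$ be the subspace of $\mathcal C$ that vanishes on $Z$, and discard the coordinates in $Z$. Then $\dim\mathcal X\ge R-O(\eta R)$. The space $\mathcal X$ restricts injectively to $\Omega_0$ because $\mathbf C$ has full row rank, and to $\Omega_1$ because the $\mathbf x_r$ are independent.

Choose $\boldsymbol\alpha\in\mathcal A_0$ and $\boldsymbol\beta\in\mathcal B_0$ without zero entries, and put $\mathcal D=\boldsymbol\alpha^{-1}\mathcal A_0+\boldsymbol\beta^{-1}\mathcal B_0$. Both summands contain $\mathbf 1$, so (7) gives $\dim\mathcal X\mathcal D\le\dim\mathcal X+O(\eta R)$.

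Apply Lemma 4 with $\Omega'=\Omega_1\setminus Z$ and $\Omega''=\Omega_0\setminus Z$. The space $\mathcal D^3$ contains a rescaled copy of $\mathcal A_0\mathcal B_0$. By Lemma 5, its restriction to $T$ has dimension at least $|T|-\kappa m$. Hence $|T|=O(\eta R)$ and $|S|\ge R-O(\eta R)\ge u$.

For $r\in S$ we have $\mathbf x_r\in L'+\Gamma_0$. Reduce (4) modulo $(L'+\Gamma_0)\otimes V_3$. At most $R-u=K$ terms remain, and their vectors $\mathbf c_r$ are independent. It follows that $L\subset L'+\Gamma_0$. Comparing dimensions modulo $\Gamma_0$ gives
$$f(P_0,Q_0)\le\dim(L\cap\Gamma_0)\le\kappa m.$$
By (5), $m=0$. Thus $L=L'$.

Finally, suppose that $\mathbf a\otimes\mathbf b=\sum\lambda_r\mathbf x_r$ has two nonzero coefficients, say $\lambda_1$ and $\lambda_2$. Derivations over $F_0$ take arbitrary values on the entries of $\mathbf A$ and $\mathbf B$. Differentiating therefore gives
$$\Gamma(\langle\mathbf a_1,\mathbf a_2\rangle,\langle\mathbf b_1,\mathbf b_2\rangle)\subset L+\Gamma(\langle\mathbf a\rangle,\langle\mathbf b\rangle).$$
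Then $L$ meets $\Gamma(\langle\mathbf a_1,\mathbf a_2,\mathbf a\rangle,\langle\mathbf b_1,\mathbf b_2,\mathbf b\rangle)$ in dimension at least $I+J-3>6\kappa$, contrary to Lemma 5.

The $\mathbf x_\omega$ with $\omega\in\Omega_1$ form a basis of $L$, so they are the $\mathbf x_r$ up to order and scale. Since the $\mathbf x_r$ are independent, the two solutions have the same terms.

### The case $R\le\eta J^2$

Let $U$ and $U'$ be the spans of the $\mathbf a_\omega\otimes\mathbf c_\omega$ over $\Omega_0$ and $\Omega_1$. Put $J_0=\lceil(1-\varepsilon)J\rceil$ and $\mu=\lceil R/K\rceil$. From (3),

$$\lceil R/I\rceil+\lceil R/J_0\rceil\le K,\qquad\mu\le J,\qquad\mu\le(1-\varepsilon)I/2+1.\tag{8}$$

**Lemma 6.** *We have $\dim U=R$. If $U\subset M\subset V_1\otimes V_3$ and $\dim M=R+t$, then:*

*(i) $\dim(M\cap(V_1\otimes P))\le\mu\dim P+t$ for every $P\subset V_3$;*

*(ii) $\sum_r\dim(M\cap(V_1\otimes\mathbf c_r))\le R+Jt$;*

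*(iii) $\dim\big(M\otimes V_2+\sum_rV_1\otimes\mathbf b_r\otimes\mathbf c_r\big)\ge R(I+J-1)+(J-J_0)t$.*

*Proof.* The $\mathbf a_r\otimes\mathbf c_r$ are independent even when only the first $\mu$ entries of each $\mathbf a_r$ are kept. To see this, specialize to unit vectors, each used at most $K$ times. Thus $\dim U=R$, and $U\cap(V_1\otimes P)$ injects into $\mathbb C^\mu\otimes P$. This gives (i).

Consider the tuples $(\mathbf v_r)\in V_1^R$ that satisfy

$$\sum_rb_{jr}\,\mathbf v_r\otimes\mathbf c_r\in M,\qquad j=1,\dots,J_0.\tag{9}$$

We claim that they form a space of dimension at most $R+J_0t$. Replacing $M$ by $U$ adds at most $J_0t$ equations, so it suffices to treat $M=U$.

Split $\Omega_0$ into $J_0$ groups of size at most $\lceil R/J_0\rceil$, and specialize $\mathbf b_r$ to the $j$th unit vector on group $j$. Then (9) says that $\sum_{r\in G}\mathbf v_r\otimes\mathbf c_r\in U$ for each group $G$. The $\mathbf a_r\otimes\mathbf c_r$ with $r\notin G$ are independent modulo $V_1\otimes\langle\mathbf c_r:r\in G\rangle$. This follows from (8) on specializing to unit vectors, each used at most $\lceil R/I\rceil$ times. Hence $\mathbf v_r\in\langle\mathbf a_r\rangle$ for all $r$, which proves the claim.

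Tuples with all $\mathbf v_r\otimes\mathbf c_r\in M$ satisfy (9), which gives (ii). So do tuples with $\sum\mathbf v_r\otimes\mathbf b_r\otimes\mathbf c_r\in M\otimes V_2$. The dimension in (iii) is therefore at least $(R+t)J+RI-(R+J_0t)$. □

From now on, put
$$M=U+U',\qquad t=\dim M-R,\qquad\rho=R-\dim U'.$$
Let $F_1$ be obtained by adjoining all $\mathbf c_\omega$ to $F_0$. Let $\delta$ be its transcendence degree over $F_0$, and put $\Delta=\delta/J+K$. By (3), $\delta+R\le J\Delta$.

**Lemma 7.** *We have $t+\rho=O(\Delta)$.*

*Proof.* Let $W$ and $W'$ be the sums of the spaces $(\mathbf a_\omega\otimes V_2+V_1\otimes\mathbf b_\omega)\otimes\mathbf c_\omega$ over $\Omega_0$ and $\Omega_1$. By Lemma 1, the pairs $(D\mathbf A,D\mathbf B)$, for derivations $D$ over $F_1$, form a subspace of codimension at most $\delta$. Differentiating (4) thus shows that a subspace of $W$ of codimension at most $\delta$ lies in $W'$. Therefore
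$$\dim(W+W')\le\dim W'+\delta\le J(R-\rho)+RI+\delta.$$
Comparison with Lemma 6(iii) gives $J\rho+(J-J_0)t\le\delta+R$. Finally, $J-J_0\ge\varepsilon J/2$. □

Let $\mathcal N=(\mathcal A\mathcal C)^\perp$ be the space of linear relations among the $\mathbf a_\omega\otimes\mathbf c_\omega$. It contains $\mathcal B$ and has dimension $d=R-t$. It restricts injectively to $\Omega_1$, and its restriction to $\Omega_0$ has a kernel of dimension $\rho$.

**Lemma 8.** *There is a subspace $P_0\subset V_3$ of dimension $p_0=O(\Delta/I)$ with the following property. If $\mathcal C_0$ is the row space belonging to the images $\bar{\mathbf c}_\omega\in V_3/P_0$, then $\dim\mathcal N\mathcal C_0\le d+O(\Delta)$.*

*Proof.* Put $\nu=(1/2-\varepsilon/4)I$, and let $P_0$ maximize $\dim(M\cap(V_1\otimes P))-\nu\dim P$. By (8), $\nu-\mu\ge\varepsilon I/8$, so Lemma 6(i) gives $p_0\le8t/(\varepsilon I)$. Hence $M^+=M+V_1\otimes P_0$ has dimension $R+O(\Delta)$.

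Let $g(P)$ be the dimension of the image of $V_1\otimes P$ modulo $M^+$. For $P\supset P_0$ with $\dim(P/P_0)=p$, maximality gives $g(P)\ge(I-\nu)p$. It follows that, for every $\mathbf c\in P$,

$$g(P)\ge g(\langle\mathbf c\rangle)+\frac{\varepsilon I}2(p-1).\tag{10}$$

For $p\le1$ this holds by monotonicity. For $p\ge2$ it follows from $(I-\nu)p\ge I+(I-2\nu)(p-1)$.

Take the reduced echelon basis $\mathbf n_1,\dots,\mathbf n_d$ of $\mathcal N$. Its first $d-\rho$ pivots $r_i$ lie in $\Omega_0$. Define $\Psi:V_1^\Omega\to((V_1\otimes V_3)/M^+)^d$ by
$$\Psi\big((\mathbf v_\omega)_\omega\big)=\Big(\sum_\omega n_{i\omega}\,\mathbf v_\omega\otimes\mathbf c_\omega\Big)_{i\le d}.$$
Applying a derivation over $F_1$ to $\sum_\omega n_{i\omega}\mathbf a_\omega\otimes\mathbf c_\omega=0$ shows that $(D\mathbf a_\omega)_\omega\in\ker\Psi$. By Lemma 1, $\operatorname{rank}\Psi\le RI+\delta$.

The vectors $(n_{1\omega}\bar{\mathbf c}_\omega,\dots,n_{d\omega}\bar{\mathbf c}_\omega)$ span a space of dimension $\dim\mathcal N\mathcal C_0$. Let $P_i/P_0$ be its leading spaces. Then $\mathbf c_{r_i}\in P_i$ for $i\le d-\rho$, and $\operatorname{rank}\Psi\ge\sum_ig(P_i)$. Use (10) with $\mathbf c=\mathbf c_{r_i}$ for $i\le d-\rho$, and with $\mathbf c=\mathbf 0$ otherwise. Lemma 6(ii), applied to $M^+$, then gives
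$$RI+\delta\ge(R-t-\rho)I-R-O(J\Delta)+\frac{\varepsilon I}2(\dim\mathcal N\mathcal C_0-d).$$
The result follows from Lemma 7. □

**Lemma 9.** *We have $\Delta=O(K)$. Moreover, $\sigma=\dim\mathcal N\mathcal C-\dim\mathcal N$ satisfies $\sigma=O(K)$.*

*Proof.* By Lemma 6(i), for every $P\subset V_3$ and $i=0,1$,

$$\#\{\omega\in\Omega_i:\mathbf c_\omega\in P\}\le\mu\dim P+t+\rho.\tag{11}$$

So $Z=\{\omega:\mathbf c_\omega\in P_0\}$ has $O(\Delta)$ elements. Choose $\mathcal X\subset\mathcal N$ of codimension $O(\Delta)$ that vanishes on $Z$ and restricts injectively to $\Omega_0$. Apply Lemma 4 with $\mathcal D=\mathcal C_0$, $\Omega'=\Omega_0\setminus Z$, and $\Omega''=\Omega_1\setminus Z$. All but $O(\Delta)$ indices of $\Omega_1$ then lie in $S\cup T$. Furthermore, the subspace
$$\Lambda=\langle\bar{\mathbf c}_\omega^{\,3}:\omega\in T\rangle$$
of the third symmetric power of $V_3/P_0$ has dimension $O(\Delta)$.

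Form $F_2$ by adjoining to $F_0$ the space $P_0$, the $\mathbf c_\omega$ with $\omega\in\Omega_1\setminus(S\cup T)$, and $\dim\Lambda$ vectors $\mathbf c_\omega$ for which the $\bar{\mathbf c}_\omega^{\,3}$ span $\Lambda$. Its transcendence degree over $F_0$ is $O(K\Delta)$. Choose coordinates on $V_3/P_0$ over $F_2$, and put $e_\omega=\operatorname{td}(\bar{\mathbf c}_\omega/F_2)$. Then $\operatorname{td}(\mathbf c_\omega/F_2)\le p_0+e_\omega$, and $e_\omega\le1$ on $S$. Since $Rp_0=O(K\Delta)$,

$$\delta\le O(K\Delta)+R+\sum_{\omega\in T}e_\omega.\tag{12}$$

Let $T_e=\{\omega\in T:e_\omega>e\}$ and $d_e=\dim\langle\bar{\mathbf c}_\omega:\omega\in T_e\rangle$. We claim that

$$\dim\Lambda\ge\frac{d_e}3\binom e2.\tag{13}$$

Choose $d_e$ independent vectors $y_i=\bar{\mathbf c}_\omega$ with $\omega\in T_e$, and extend them to a basis. Regard the elements of $\Lambda$ as cubic polynomials in this basis, with the lexicographic order. Let $D,D'$ be derivations over $F_2$, acting in the coordinates chosen earlier. Since $\Lambda$ is defined over $F_2$, for $i\le d_e$ it contains
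$$DD'(y_i^3)=6y_i(Dy_i)(D'y_i)+3y_i^2\,DD'y_i.$$
By Lemma 1, the linear forms $Dy_i$ have at least $e$ distinct leading variables other than $y_i$. Choose $D$ and $D'$ to give two of them, $y_j$ and $y_l$. After deletion of all monomials that are not squarefree, the displayed cubic has leading monomial $y_iy_jy_l$. Each such monomial arises from at most three choices of $(i,\{j,l\})$. This proves (13).

By (11) and (13), $|T_e|\le\mu(d_e+p_0)+t+\rho=O(J\Delta/e^2+\Delta)$ for $e\ge2$. For any integer $m\ge2$, it follows that
$$\sum_{\omega\in T}e_\omega=\sum_{e=0}^{K-1}|T_e|\le mR+O(J\Delta/m+K\Delta).$$
With (3) and (12), this gives $\Delta\le(m+2)K+O(1/m+\eta)\Delta$. Take $m$ large and $\eta$ small in terms of $\varepsilon$, so that the last term is at most $\Delta/2$. Then $\Delta=O(K)$.

Now $p_0=O(\eta)<1$, so $P_0=0$ and $\mathcal C_0=\mathcal C$. Lemma 8 gives $\sigma=O(K)$. □

It remains to show that $\sigma=0$. Put $\ell=\lceil R/(K-1)\rceil$. The next two lemmas count parameters with the exact leading constant.

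**Lemma 10.** *Let $\mathcal H,\mathcal Z\subset\mathbb C^\Omega$ be subspaces, with $\mathcal Z|_{\Omega_0}$ defined over a field $F\supset F_0$. Put $s=\dim(\mathcal H\mathcal C+\mathcal Z)$. Suppose that every subspace $\mathcal Y\subset\mathcal H$ satisfies*
$$s-\dim(\mathcal Y\mathcal C+\mathcal Z)\le\dim(\mathcal H/\mathcal Y)+\tau.$$
*Then $\operatorname{td}(\mathcal H|_{\Omega_0}/F)\le\ell\tau+2s^2$.*

*Proof.* Let $m=\dim\mathcal H\le s$. Let $\mathbf h_\omega\in\mathbb C^m$ be the columns of a matrix with row space $\mathcal H$. Let $\mathbf z_\omega$ be the columns of a matrix with row space $\mathcal Z$, chosen so that the $\mathbf z_r$, $r\in\Omega_0$, have entries in $F$. The vectors $(\mathbf h_\omega\otimes\mathbf c_\omega,\mathbf z_\omega)$ span a space $N$ of dimension $s$.

Among the vectors indexed by $\Omega_0$, choose at most $s$ that span the others. Adjoin their $\mathbf h_r$ to $F$, obtaining a field $F'$ of transcendence degree at most $ms$ over $F$. For every derivation $D$ over $F'$ and every $r\in\Omega_0$, we get $(D\mathbf h_r\otimes\mathbf c_r,\mathbf 0)\in N$. Let $E_r$ be the space of all these $D\mathbf h_r$. By Lemma 1, $\dim E_r=\operatorname{td}(\mathbf h_r/F')$.

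Split $\Omega_0$ into groups $G_1,\dots,G_\ell$ of size at most $K-1$. Let $Q_i$ and $N_i$ be the sums of the $E_r$ and of the $E_r\otimes\mathbf c_r$ over the first $i$ groups. Reducing $\mathbb C^m$ modulo $Q_i$ annihilates $N_i\oplus0\subset N$. It maps $N$ onto a space of dimension $\dim(\mathcal Y\mathcal C+\mathcal Z)$, where $\mathcal Y\subset\mathcal H$ has codimension $\dim Q_i$. Hence $\dim N_i\le\dim Q_i+\tau$.

As $\mathbf C$ has k-rank $K$, some linear form on $V_3$ vanishes on $\mathbf c_r$ exactly when $r\in G_i$. Contraction with this form maps $N_i$ onto $Q_{i-1}$ and annihilates $\bigoplus_{r\in G_i}E_r\otimes\mathbf c_r$. Thus
$$\sum_{r\in G_i}\dim E_r\le\dim Q_i-\dim Q_{i-1}+\tau.$$
Summing gives $\sum_r\dim E_r\le m+\ell\tau$. Since $ms+m\le2s^2$, the lemma follows. □

**Lemma 11.** *Let $\mathcal X\subset\mathbb C^\Omega$ be a subspace, and let $\mathcal E$ consist of the vectors in $\mathcal X\mathcal C$ that vanish on $\Omega_1$. If $\dim\mathcal X\mathcal C-\dim\mathcal X\le e$ and $\dim\mathcal E\le e$, then*
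$$\operatorname{td}(\mathcal E/F_0)\le(1+\varepsilon)\ell e+O(e^2).$$

*Proof.* Take $\mathcal G$ and $\sigma_1\le e$ from Lemma 3, with $\mathcal D=\mathcal C$ and $\theta=\varepsilon$. Choose a maximal $\Omega^*\subset\Omega_1$ such that $\mathcal G\to\mathbb C^{\Omega^*}$ is onto. For $\mathcal Y\supset\mathcal G$, let $\mathcal Y^\circ$ be the subspace of $\mathcal Y$ that vanishes on $\Omega^*$. It has dimension $\dim\mathcal Y-|\Omega^*|$. By maximality, $\mathcal G^\circ\subset\mathcal E$. Lemma 3 now shows that $(\mathcal X\mathcal C)^\circ$ and $(\mathcal G\mathcal C^2)^\circ$ have dimension $O(e)$.

Put $\mathcal H_1=(\mathcal G\mathcal C)^\circ$. Since $\mathcal H_1\mathcal C\subset(\mathcal G\mathcal C^2)^\circ$, Lemma 3(ii) gives $\dim\mathcal H_1\mathcal C-\dim\mathcal H_1\le(1+\varepsilon)\sigma_1$. As $\mathcal Y\subset\mathcal Y\mathcal C$ always holds, Lemma 10 applies to $\mathcal H_1$ with $\mathcal Z=0$ and $\tau=(1+\varepsilon)\sigma_1$.

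Let $\mathcal H_2$ be a complement of $\mathcal G$ in $\mathcal X$ that vanishes on $\Omega^*$. For $\mathcal Y\subset\mathcal H_2$ we have $\mathcal Y\mathcal C+\mathcal H_1=((\mathcal G+\mathcal Y)\mathcal C)^\circ$. By Lemma 3(i),
$$\dim\mathcal X\mathcal C-\dim(\mathcal G+\mathcal Y)\mathcal C\le\dim(\mathcal H_2/\mathcal Y)+e-\sigma_1.$$
After adjoining $\mathcal H_1|_{\Omega_0}$, we may therefore apply Lemma 10 to $\mathcal H_2$ with $\mathcal Z=\mathcal H_1$ and $\tau=e-\sigma_1$.

Thus the restriction of $(\mathcal X\mathcal C)^\circ=\mathcal H_2\mathcal C+\mathcal H_1$ to $\Omega_0$ is defined over a field of transcendence degree at most $(1+\varepsilon)\ell e+O(e^2)$ over $F_0$. This restriction has dimension $O(e)$ and contains $\mathcal E|_{\Omega_0}$. Adjoining $\mathcal E$ adds $O(e^2)$. □

Put $\mathcal N'=(\mathcal N\mathcal C)^\perp$. Then $\mathcal A\subset\mathcal N'$, and so $\mathcal N'\mathcal C=\mathcal N^\perp=\mathcal A\mathcal C$. It follows that $\dim\mathcal N'\mathcal C-\dim\mathcal N'=\sigma$.

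Let $\mathcal E_A\subset\mathcal N\mathcal C$ and $\mathcal E_B\subset\mathcal N'\mathcal C$ be the subspaces that vanish on $\Omega_1$. Denote their dimensions by $e_A$ and $e_B$, and put $e=e_A+e_B$. Then
$$e\ge\dim\mathcal N\mathcal C+\dim\mathcal N^\perp-2R=\sigma.$$
Also $e_A\le\sigma$, because $\mathcal N$ restricts injectively to $\Omega_1$, and $e_B=t+\rho$. By Lemmas 7 and 9, $e=O(K)=O(\eta J)$.

Each row of $\mathbf A$ is orthogonal to $\mathcal E_A|_{\Omega_0}$. Hence $RI\le\operatorname{td}(\mathcal E_A/F_0)+I(R-e_A)$, that is, $Ie_A\le\operatorname{td}(\mathcal E_A/F_0)$. In the same way, $Je_B\le\operatorname{td}(\mathcal E_B/F_0)$. Applying Lemma 11 to $\mathcal N$ and $\mathcal N'$, and using (3), we obtain
$$e\le\Big(\frac1I+\frac1J\Big)\big((1+\varepsilon)\ell e+O(e^2)\big)\le\big(1-\varepsilon^2+O(\eta)\big)e.$$
For small $\eta$ this forces $e=0$, and so $\sigma=0$.

Thus $\mathcal N\mathcal C=\mathcal N$. The space $\mathcal N$ is therefore stable under multiplication by any polynomial in the entries of $\mathbf c_\omega$. By interpolation, this includes the indicator of each set $\{\omega:\mathbf c_\omega=\mathbf c_r\}$. Since $\mathcal B\subset\mathcal N$ and $\mathcal N\perp\mathcal A$,
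$$\sum_{\omega:\ \mathbf c_\omega=\mathbf c_r}\mathbf a_\omega\otimes\mathbf b_\omega=0,\qquad r=1,\dots,R.$$
These $R$ index sets are disjoint, and each contains exactly one element of $\Omega_0$. Each must contain an element of $\Omega_1$, and hence exactly one. The two solutions therefore have the same terms, and Theorem 1 is proved. □

## 3. Almost Sure Uniqueness in Indscal with Fixed C

The obstructions of Lemma 2 persist in Indscal. The matrices $\mathbf a_r\otimes\mathbf a_r$ are dependent when $R>I(I+1)/2$. In the proof of Lemma 2(ii) we may take $\mathbf v=\mathbf u$ and diagonalize orthogonally, which gives another Indscal solution. For odd $k$, a Vandermonde matrix of k-rank $k$ thus gives nonuniqueness as soon as $R>(k-1)I/2$. Both constants in (D3) are therefore optimal.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a $\gamma>0$ with the following property. If (D1)–(D3) hold, then $(\mathbf A,\mathbf C)$ is essentially unique among Indscal solutions with probability 1, even if complex solutions are admitted.*

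*Proof.* We use the setting of Section 2 with $J=I$ and $\mathbf b_\omega=\mathbf a_\omega$ for all $\omega$. The reduction of $\mathbf C$ and the normalization preserve this symmetry, and no rows of $\mathbf A$ are deleted. We redo the steps that used the joint algebraic independence of $\mathbf A$ and $\mathbf B$.

*The case $R\le\eta I^2$.* Lemma 6(i) and (ii) concern only $\mathbf A$ and $\mathbf C$. They remain true, as is seen by introducing an auxiliary algebraically independent $\mathbf B$. Lemma 6(iii) was used only for Lemma 7, and all later arguments treat $\mathbf A$ and $\mathbf B$ separately. It therefore suffices to prove Lemma 7.

Let $\pi$ symmetrize the first two modes. Differentiating (4) over $F_1$ shows that a subspace of $\pi(U\otimes V_2)$ of codimension at most $\delta$ lies in $\pi(U'\otimes V_2)$. Hence

$$\dim\pi(M\otimes V_2)\le I(R-\rho)+\delta.\tag{14}$$

The kernel of $\pi$ on $M\otimes V_2$ consists of the arrays that are skew in the first two modes and have all their second-mode slices in $M$. Requiring the first $J_0$ slices to lie in $U$ imposes at most $J_0t$ conditions. Write these slices as $\sum_rv_{jr}\mathbf a_r\otimes\mathbf c_r$. Skewness gives
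$$\sum_r(\mathbf a_r^0\otimes\mathbf v_r+\mathbf v_r\otimes\mathbf a_r^0)\otimes\mathbf c_r=0,$$
where $\mathbf a_r^0$ holds the first $J_0$ entries of $\mathbf a_r$. This forces all $\mathbf v_r=\mathbf 0$. Indeed, specialize the $\mathbf a_r^0$ to unit vectors, each used at most $\lceil R/J_0\rceil$ times. Each position $(i,j)$ then involves at most $2\lceil R/J_0\rceil\le K$ columns of $\mathbf C$, by (3).

Such an array therefore lies in $M''\otimes V''$, where $V''$ is spanned by the last $I-J_0$ unit vectors and $M''=M\cap(V''\otimes V_3)$. Since $\mu\le J_0$, the proof of Lemma 6(i) shows that $M''\cap U=0$. Thus $\dim M''\le t$.

View $M''$ as a space of $V_3$-valued linear forms in variables $y_i$, so that $\pi$ acts as multiplication. Choose a basis of $M''$ with distinct leading terms $y_i\mathbf e_k$. Its products with the variables have leading terms $y_iy_j\mathbf e_k$, each occurring at most twice. So the kernel of $\pi$ on $M''\otimes V''$ has dimension at most $(I-J_0)t/2$.

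Altogether, $\dim\pi(M\otimes V_2)\ge RI+(I-J_0)t/2$. With (14), this gives $t+\rho=O(\Delta)$, as required.

*The case $R>\eta I^2$.* Here $R\le(1-\varepsilon)I^2/2$, so the $\mathbf x_r=\mathbf a_r\otimes\mathbf a_r$ are independent. Let $\Gamma(P)$ be the space of symmetric matrices in $\Gamma(P,P)$. It has dimension $pI-\binom p2$. Lemma 5 is replaced by

$$\dim(L\cap\Gamma(P))\le\kappa p\qquad\text{for }p=\dim P\le\varepsilon I/4.\tag{15}$$

To prove (15), choose a basis of $\bar L$ among the $\bar{\mathbf x}_r$. Adjoin $P$ and the corresponding $\mathbf a_r$ to $F_0$, obtaining a field $F$ over which $\bar L$ is defined. For an unused index $r$, put $e=\operatorname{td}(\bar{\mathbf a}_r/F)$. The entries of $\bar{\mathbf x}_r\in\bar L$ span an $F$-space of dimension at least $\binom{e+1}2$ and at most $R$. Hence $e\le(1-\varepsilon/2)I$, and $\operatorname{td}(\mathbf a_r/F)\le(1-\varepsilon/4)I$. Since $\operatorname{td}(P/F_0)\le pI$, there are at most $4p/\varepsilon$ unused indices. This proves (15).

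Choose $P_0$, of dimension $m\le\varepsilon I/4$, to maximize $\dim(L'\cap\Gamma(P))-\eta I\dim P$. Then (5) holds with $\Gamma_0=\Gamma(P_0)$. For $P\supset P_0$, let $p=\dim(P/P_0)$, and let $g(P)$ be the dimension of the image of $\Gamma(P)$ modulo $\Gamma_0+L'$. For $p\le\varepsilon I/8$, maximality gives $g(P)\ge pI-\binom p2-2\eta Ip$. As for (6), it follows that
$$g(P)\ge I-2\eta I+\frac{\varepsilon I}{32}(p-1)\qquad\text{for all }p\ge1.$$

The map
$$(\mathbf v_\omega)_\omega\mapsto\sum_\omega(\mathbf v_\omega\otimes\mathbf a_\omega+\mathbf a_\omega\otimes\mathbf v_\omega)\otimes\mathbf c_\omega\mod(\Gamma_0+L')\otimes V_3$$
has rank at most $RI$, by differentiation over $F_0$. Its rank is at least $\sum_ig(P_i)$, with the leading spaces $P_i/P_0$ defined as before. This gives $\dim\mathcal A_0\mathcal C\le R+O(\eta R)$, which is (7) with $\mathcal B_0=\mathcal A_0$. The matching argument after (7), with (15) in place of Lemma 5, yields $L=L'$.

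Finally, if $\mathbf a\otimes\mathbf a=\sum\lambda_r\mathbf x_r$ with $\lambda_1\lambda_2\ne0$, differentiation gives $\Gamma(\langle\mathbf a_1,\mathbf a_2\rangle)\subset L+\Gamma(\langle\mathbf a\rangle)$. Then $L$ meets $\Gamma(\langle\mathbf a_1,\mathbf a_2,\mathbf a\rangle)$ in dimension at least $I-1>3\kappa$, contrary to (15). Uniqueness follows as before. □

## 4. Discussion

We have shown that, for large arrays, the full column rank assumption of Stegeman et al. (2006) can be replaced by a much weaker assumption on the k-rank of a fixed matrix $\mathbf C$. Within the ranges (C2) and (D2), the leading constants in the resulting bounds on $R$ are optimal. No structure is required of $\mathbf C$, and none is imposed on the third matrix of a competitor.

The results have several limitations. The constant $\gamma$ that the proof supplies is very small, so the theorems do not cover arrays of the sizes common in applications. When $\mathbf C$ has full column rank, the known bounds quoted in the Introduction remain sharper in their lower-order terms. The exceptional null set may depend on $\mathbf C$, so $\mathbf C$ must be fixed or independent of the random matrices. The proofs give no algorithm, and they do not address the conjecture of Stegeman et al. (2006) on the rank of the Jiang–Sidiropoulos matrix in Indscal.

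Two questions remain open. We have not determined the sharp threshold when $R-k_C$ exceeds $\gamma\min(I,J)^2$. Also, for a matrix $\mathbf C$ with $k$ rows and k-rank $k$, where $k$ is fixed, Theorem 1 and Lemma 2(i) leave a window from about $(k-1)IJ/(I+J)$ to about $kIJ/(I+J)$. Lemma 2(ii) shows that the threshold can lie at the lower end. Its position for other matrices $\mathbf C$ is not settled here.
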